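\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsthm,amssymb}

\newcommand{\IE}{\mathbb{E}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\Db}{\overline\Delta}
\newtheorem{dfn}{Definition}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{crl}{Corollary}

\title{Instance-Optimal Simple Regret at Every Budget}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The choice of a move at the root of a Monte Carlo search tree is judged by its simple regret. Tolpin and Shimony bounded the simple regret of $\varepsilon$-greedy sampling on $K$ arms, for a large number $n$ of samples, by a sum of terms that decay at rate $\Delta_i^2/K$. Later work obtained better rates, and showed them to be nearly optimal in the limit of large $n$, in the worst case, or on special families of instances.

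We give an explicit function of the gaps that bounds the simple regret from both sides, for every instance and every budget. The upper bound is attained, for all rewards in $[0,1]$, by an anytime version of Sequential Halving with no parameters. The lower bound holds on Bernoulli arms with means in $[1/4,3/4]$, even for a scheme that is told the means and lacks only their order. On each such instance, $O(n\log K)$ samples of the anytime scheme therefore match, within an absolute constant factor, the simple regret of the best informed scheme with $n$ samples. The factor $\log K$ is optimal.
\end{abstract}

\section{Introduction}

Monte Carlo tree search spends its samples in order to make one decision. Tolpin and Shimony \cite{TS} argued that the root of the tree should accordingly be sampled so as to minimize simple regret. Their main theorem bounds the simple regret of $\varepsilon$-greedy sampling, for $n$ large enough and with high probability, by a constant times
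\begin{equation}\label{eq:ts}
\sum_{i=1}^K\Delta_i\exp\left(-\frac{2\Delta_i^2n\varepsilon}{\bigl(1+\sqrt{(K-1)\varepsilon/(1-\varepsilon)}\bigr)^2}\right),
\end{equation}
where $\Delta_i$ is the gap between the best mean and the mean of arm $i$. Whatever $\varepsilon$ is, the magnitude of the exponent is at most $2n\Delta_i^2/K$.

The question behind such a bound is how small the simple regret can be on a given instance with a given budget. The probability of missing the best arm does not answer it. When samples are few, the best arm is out of reach, and what matters is how good an arm can be found instead. When most arms are good, the regret can be small although the samples distinguish almost nothing. We give one formula that covers these situations as well as the exponential decay for large $n$.

Section~\ref{sec:background} fixes the benchmark and reviews earlier bounds. Section~\ref{sec:results} proves the upper bound, which is the first contribution. Its main tool is a coupling of Sequential Halving with a random ordering of the arms. The lower bound for informed schemes follows and is the second contribution. Together they show that one scheme competes with every other on every instance, and a known construction shows that its overhead has the least possible order in $K$. Section~\ref{sec:examples} evaluates the formula on examples.

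\section{Background and Related Work}\label{sec:background}

\subsection{Multi-armed bandits and simple regret}

There are $K\ge2$ arms, each giving independent, identically distributed rewards in $[0,1]$. For the analysis we number them so that their means satisfy $\mu_1\ge\dots\ge\mu_K$. Put
\[
\Delta_i=\mu_1-\mu_i,\qquad \Db_k=\frac1k\sum_{i\le k}\Delta_i,\qquad g(x)=\#\{i:\Delta_i\le x\},
\]
and assume $\Delta_K>0$. A scheme samples adaptively and recommends an arm $J$. Its \emph{simple regret} after $n$ samples is $\IE r_n=\IE\Delta_J$. It is \emph{anytime} if it does not need to know $n$. The letters $c$ and $C$ stand for positive absolute constants, which may change from line to line.

\begin{dfn}
For Bernoulli arms with means $\mu$, the \textbf{informed regret} $R_n^*(\mu)$ is the infimum, over all schemes that take at most $n$ samples, of the simple regret averaged over the $K!$ orders in which the arms can be presented. The scheme may be designed for $\mu$ and $n$.
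\end{dfn}

The averaging rules out a scheme that simply names the best arm. Any scheme that treats the arms symmetrically, such as $\varepsilon$-greedy or UCB with random tie-breaking, has simple regret at least $R^*_n(\mu)$ on $\mu$ itself.

\subsection{Known bounds}

Simple regret was introduced by Bubeck, Munos and Stoltz \cite{BMS}. When the best arm is unique, Successive Rejects \cite{ABM} and Sequential Halving \cite{KKS} miss it with a probability whose exponent is at least of order $n/(M\log K)$, where $M=\max_{l\ge2}l/\Delta_l^2$. Audibert, Bubeck and Munos \cite{ABM} also showed that, as $n\to\infty$, an informed scheme has exponent $O(n/M)$. Carpentier and Locatelli \cite{CL} showed that a scheme that is not informed must lose a factor $\log K$ on some instances; see \cite{Gold} for related limitations. Komiyama, Jang and Honda \cite{KJH} give an anytime scheme whose limiting exponent is minimax optimal up to a constant.

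The closest upper bound is that of Zhao, Stephens, Szepesv\'ari and Jun \cite{ZSSJ}. For Sequential Halving they bound $\Pr(\Delta_J>x)$ with an exponent equal, up to polylogarithmic factors, to $n\,g(x/2)\min_{l>g(x)}\Delta_l^2/l$. They give variants for unknown $n$ and for $n<K$, a regime also studied in \cite{HP}. They show optimality up to logarithms in the worst case and on particular families. The closest lower bounds for finite budgets are those of Simchowitz, Jamieson and Recht \cite{SJR} and of Katz-Samuels and Jamieson \cite{KJ}, which count the samples an informed scheme needs to find a best or a nearly best arm. We know of no earlier result that compares the simple regret of one scheme with $R_n^*(\mu)$ for all gaps and all $n$.

\section{Sampling with Instance-Optimal Simple Regret}\label{sec:results}

\subsection{Analysis of Halving on Sets}

The bounds are stated in terms of the following function.

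\begin{dfn}
For each $k$ with $\Delta_k>0$ and each real $\nu>0$, let
\[
L_k=\sum_{l=1}^K\frac1{\max(\Delta_k,\Delta_l)^2},\qquad
M_k=\max_{l\ge k}\frac l{\Delta_l^2},\qquad
\Gamma_k(\nu)=\begin{cases}k\nu/L_k,&\nu\le L_k,\\ k\nu/M_k,&\nu>L_k.\end{cases}
\]
The \textbf{regret profile} of the instance is
\[
\Psi(\nu)=\max_{k:\Delta_k>0}\ \Db_k\,e^{-\Gamma_k(\nu)}.
\]
\end{dfn}

Informally, $e^{-\Gamma_k}$ is the chance that the samples fail to reveal the best $k$ arms, and $\Db_k$ is the loss from a blind choice among them. Since $k/\Delta_k^2\le M_k\le L_k\le K/\Delta_k^2$, the function $\Psi$ is nonincreasing, and
\begin{equation}\label{eq:basic}
\Gamma_k(\nu)\le k\nu/M_k\le\nu\Delta_k^2,\qquad \Db_k\le\Psi(\nu)\,e^{\nu\Delta_k^2}.
\end{equation}
The last inequality also holds when $\Delta_k=0$. Write $\ell(x)=\log_2(2\min\{x,K\})$.

\begin{dfn}
The \textbf{anytime halving} scheme replaces each reward $Y$ by a Bernoulli variable with parameter $Y$, and runs phases $P=1,2,4,\dots$. A phase begins with all arms alive and proceeds in rounds until one arm is left. In a round with $m$ live arms, each of them is sampled afresh
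\[
t_m=\left\lfloor\frac{P}{\ell(P)\,m}\right\rfloor+\left\lfloor\frac{P}{\sqrt{mK}}\right\rfloor
\]
times, possibly zero. Its score is its number of successes plus an independent uniform variable on $(0,1)$. The $\lceil m/2\rceil$ arms with the highest scores stay alive. The scheme recommends the survivor of the last completed phase, or a uniformly random arm if there is none.
\end{dfn}

The parts of this scheme are known. It is Sequential Halving \cite{KKS}, with doubling as in \cite{ZSSJ} and the rounding of rewards from \cite{AG}. The second term of $t_m$ is a schedule in the style of Median Elimination \cite{EMM}.

\begin{thm}\label{thm:upper}
For all reward distributions on $[0,1]$ and every $n\ge1$, anytime halving satisfies both
\begin{align}
\IE r_n&\le C\,\Psi\!\left(\frac{cn}{\ell(n)}\right),\label{eq:main}\\
\IE r_n&\le C\max_i\Delta_i\exp\left(-\frac{cn\Delta_i^2}{K}\right).\label{eq:flat}
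\end{align}
\end{thm}

The new bound is \eqref{eq:main}. Bound \eqref{eq:flat} follows from the argument of \cite{EMM}. It is included to show that, apart from absolute constants, the scheme never does worse than \eqref{eq:ts}.

The proof uses four lemmas about a single phase $P$, whose survivor we call $J$. Fix
\[
N=P/\ell(P),\qquad b=2^{34},\qquad \nu=N/b,\qquad \psi=\Psi(\nu),\qquad \beta=1/520.
\]
Note that $t_m\ge N/(2m)$ whenever $m\le N$. A \emph{stage} is the start of a round or the end of the phase. We regard the losers of each round as removed one at a time, lowest score first. This defines a \emph{removal sequence} of $K-1$ arms.

The first lemma compares this sequence with a random order. Its construction by exponential clocks is standard \cite{SS}.

\begin{lem}\label{lem:couple}
Condition on any beginning of the removal sequence, and let $A$ be the set of arms then alive. The rest of the sequence can be generated together with independent uniform variables $(U_i)_{i\in A}$ on $(0,1)$ so that, at all times and for all $i,l\in A$,
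\begin{equation}\label{eq:down}
l\text{ is alive},\quad i<l,\quad U_i<U_l\qquad\Longrightarrow\qquad i\text{ is alive}.
\end{equation}
\end{lem}

\begin{proof}
Given the removals so far, let $q_i$ be the probability that live arm $i$ is removed next. We first show that $q_i\le q_l$ for live arms $i<l$. The score densities $p_i,p_l$ in the current round satisfy $p_i(y)p_l(y')\le p_l(y)p_i(y')$ for $y<y'$, because $(1-\mu_i)\mu_l\le(1-\mu_l)\mu_i$. Exchanging the scores of $i$ and $l$ maps the outcomes with the given beginning and $i$ next onto those with the same beginning and $l$ next. It does not decrease the joint density, so $q_i\le q_l$.

Now give each arm of $A$ an independent exponential capacity $e_i$ of mean one. Drain the capacities of the live arms at rates $q_i$. When one is exhausted, remove that arm and update the rates. By lack of memory, arm $i$ is next with probability $q_i$, and the remaining capacities are again independent exponentials. So the sequence has the correct law. If $l>i$ outlives $i$, then $l$ was drained at least as fast as $i$ while both lived, and hence $e_l>e_i$. Take $U_i=\exp(-e_i)$.
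\end{proof}

\begin{lem}\label{lem:order}
Let $1\le g,k\le K$.
\begin{enumerate}
\item[(a)] Suppose that after a given beginning of the removal sequence, a fraction at least $f$ of the live arms lie in $\{1,\dots,g\}$. When $m$ arms remain, at least $fm/2$ of them lie in $\{1,\dots,g\}$, except with conditional probability $e^{-fm/8}$.
\item[(b)] The probability that $j$ given arms with indices above $g$ are all alive at a time when at most $m$ arms remain is at most $(m/g)^j$.
\item[(c)] $\IE[\Delta_J\ind\{J\le k\}]\le\Db_k$.
\end{enumerate}
\end{lem}

\begin{proof}
(a) Let $S$ consist of the $m$ arms of $A$ with the smallest $U_i$. Either all arms of $S$ with index at most $g$ are alive, or one of them is dead. In the second case, \eqref{eq:down} shows that every live arm with index above $g$ is in $S$. In both cases the live set has at least as many arms in $\{1,\dots,g\}$ as $S$ does. That number is hypergeometric with mean at least $fm$, and the Chernoff bound applies to it \cite{Hoef}.

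(b) Consider the given arms together with $1,\dots,g$. By \eqref{eq:down}, the given arms must all be among the $m$ of these with the smallest $U_i$.

(c) Let $I$ minimize $U_i$ over $i\le k$. If $J\le k$, then $J\le I$ by \eqref{eq:down}. The index $I$ is uniform on $\{1,\dots,k\}$.
\end{proof}

The next lemma shows that arms with small gaps come to make up a fixed fraction of the live arms.

\begin{lem}\label{lem:early}
Let $x>0$. Except with probability $320(\psi/x)^2$, there is a stage at which a fraction at least $\beta$ of the live arms have gap at most $x$.
\end{lem}

\begin{proof}
Let $g=g(x/4)$ and call arms $1,\dots,g$ \emph{good}. If $2g>K$, the first stage qualifies. Otherwise put $k=2g$ and $\Gamma=\Gamma_k(\nu)$. Since $\Db_k\ge x/8$, we have $e^{-\Gamma}\le8\psi/x$. It is thus enough to bound the failure probability by $5e^{-2\Gamma}$.

\emph{Step 1: the early rounds thin out the other arms at least as fast as the good ones.}
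Let $\gamma=\min\{g,128g\nu/L_k\}$. Give weight $0$ to the good arms, weight $1$ to arms $g+1,\dots,k$, and weight $g/(L_k\Delta_l^2)$ to each arm $l>k$. The weights lie in $[0,1]$ and sum to at most $2g$. Let $\tau$ be the first stage at which the live weight is at most $4\gamma$. We claim that, except with probability $3e^{-2\Gamma}$, this stage exists and has at least $\gamma/8$ live good arms.

The claim is immediate if the initial weight is at most $4\gamma$. Otherwise $\gamma<g$, so $\nu<L_k$ and $\gamma=64\Gamma$. Apply Lemma~\ref{lem:couple} from the start. By the Chernoff bounds, except with probability $e^{-\gamma/8}+e^{-2\gamma/3}$, the arms with $U_i\le\gamma/g$ include at least $\gamma/2$ good arms and have total weight at most $4\gamma$.

On this event, as long as the live weight exceeds $4\gamma$, some live arm $l>g$ has $U_l>\gamma/g$, and so at least $\gamma/2$ good arms are alive by \eqref{eq:down}. That requires two live arms, so some removal brings the weight to $4\gamma$ or below. The first such removal is not that of a good arm, and therefore leaves at least $\gamma/2$ good arms alive. At least half of the arms then alive survive the current round. By Lemma~\ref{lem:order}(a), at least $\gamma/8$ good arms do so, except with probability $e^{-\gamma/32}$. The three failure probabilities sum to at most $3e^{-2\Gamma}$, which proves the claim.

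\emph{Step 2: from stage $\tau$ on, the sample sizes are large.}
Condition on a history up to $\tau$ with $G\ge\gamma/8$ live good arms. At most $4\gamma$ of the arms $g+1,\dots,k$ are alive. Call an arm $l$ \emph{far} if it is alive at $\tau$, $l>k$ and $\Delta_l>x$. Let $d_1\le\dots\le d_p$ be the gaps of the far arms. The weight bound gives
\[
\sum_jd_j^{-2}\le4\gamma L_k/g\le512\nu.
\]
For each remaining round whose size $m$ satisfies $7m/8\le p$, put
\[
D_m=d_{\lceil m/8\rceil},\qquad u_m=ND_m^2/m.
\]
Sums and minima over $m$ below range over these rounds.

Write $d_j^{-2}=\sum_{i=j}^pc_i$ with $c_i\ge0$. Round sizes shrink by a factor of $2/3$ or less, so those not exceeding $8i$ sum to at most $24i$. Hence
\begin{equation}\label{eq:usum}
\sum_m\frac1{u_m}=\frac1N\sum_ic_i\sum_{m\le8i}m\le\frac{24}N\sum_jd_j^{-2}\le2^{-20}.
\end{equation}
In particular $u=\min_mu_m\ge2^{20}$. As $D_m\le1$, we have $m\le N$, and so $t_mD_m^2\ge u_m/2$.

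Also $D_m\ge\Delta_{k+\lceil m/8\rceil}$. This gives $u_m\ge N/(8M_k)$ and, by \eqref{eq:basic}, $mu_m\ge N\Delta_k^2\ge b\Gamma$. If $\gamma=g$, then $\gamma u\ge gN/(8M_k)\ge b\Gamma/16$. If $\gamma<g$, then $\gamma u\ge64\Gamma\cdot2^{20}$. In both cases $\gamma u\ge2^{26}\Gamma$.

\emph{Step 3: most good arms survive while far arms dominate.}
Imagine that every arm is sampled in every round, alive or not. In the round of size $m$, call an arm \emph{high} if its sample mean exceeds $\mu_1-D_m/2$. Good arms have gap at most $D_m/4$. By Hoeffding's inequality, a good arm fails to be high with probability at most $e^{-u_m/16}$, and an arm with gap at least $D_m$ is high with probability at most $e^{-u_m/4}$. We exclude two events.

The first is that, in one of these rounds, at least $m/4$ live arms with gap at least $D_m$ are high. By \eqref{eq:usum} and $e^{-v}\le1/v$, its probability is at most
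\[
\sum_m2^me^{-mu_m/16}\le\sum_me^{-mu_m/32}\le e^{-b\Gamma/64}\sum_me^{-u_m/64}\le e^{-2\Gamma}.
\]
The second is that at least $G/2$ of the $G$ good arms fail to be high in at least one of these rounds. They fail independently, each with probability at most $e^{-u/32}\sum_me^{-u_m/32}\le e^{-u/32}$. So this event has probability at most
\[
2^Ge^{-Gu/64}\le e^{-Gu/128}\le e^{-\gamma u/1024}\le e^{-2\Gamma}.
\]

Suppose neither event occurs. Consider a round in which at least $7m/8$ live arms are far. More than $3m/4$ live arms have gap at least $D_m$, so more than $m/2$ live arms are not high, and every high live arm survives. Thus more than $G/2\ge\gamma/16$ good arms stay alive as long as all rounds are of this kind.

If this lasts to the end, then $J$ is good and the last stage qualifies. Otherwise consider the first round in which more than $m/8$ live arms are not far. At most $4\gamma$ of them have gap above $x$, while at least $\gamma/16$ are good. So at least $1/65$ of them have gap at most $x$, and this stage qualifies.
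\end{proof}

Once arms with small gaps are common, they must be kept. The difficulty is that small losses could add up over many rounds. We use the coupling to pass over all but the last few rounds, and then show that those few rounds contain at most one arm that is both costly and hard to recognize.

\begin{lem}\label{lem:late}
Let $X$ be the smaller gap of the two arms in the last round. Then $\Pr(X>x)\le C(\psi/x)^{3/2}$ for all $x>0$. Consequently $\IE X\le C\psi$.
\end{lem}

\begin{proof}
Write $x=\psi e^T$, and put
\[
x'=xe^{-T/10},\qquad y=\sqrt{T/(10\nu)},\qquad m_0=32T/\beta.
\]
We may assume that $T$ exceeds a large absolute constant, so that $m_0x'\le x$.

By Lemma~\ref{lem:early}, except with probability $320e^{-1.8T}$, there is a first stage at which a fraction at least $\beta$ of the live arms have gap at most $x'$. If more than $m_0$ arms are then alive, move on to the first stage with at most $m_0$ arms. It has at least $m_0/2$ arms, so Lemma~\ref{lem:order}(a) applies with failure probability at most $e^{-2T}$. We thus reach a stage with $m_1\le m_0$ live arms, at least $\beta m_1/2$ of which have gap at most $x'$. If $m_1\le2$, then $X\le x'$. Assume $m_1\ge3$.

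Call an arm \emph{neutral} if its gap lies in $(x',y]$. Suppose there are $I\ge2$ neutral arms, and let $k=g(y)$. By \eqref{eq:basic},
\[
I/k\le\Db_k/x'\le\psi e^{\nu y^2}/x'=e^{-0.8T}.
\]
So $g(x')=k-I\ge k/2$. By Lemma~\ref{lem:order}(b), two neutral arms are alive when at most $m_0$ arms remain with probability at most $(I^2/2)(2m_0/k)^2\le2m_0^2e^{-1.6T}$. Exclude this event.

We show by induction that $j$ rounds later, up to the stage with two arms, at least $a=\beta m_1/2^{j+1}$ live arms have gap at most $z=2^jx'$. Each step fails with probability at most $e^{-2T}$. The next round has size $m=\lceil m_1/2^j\rceil\ge3$, and
\[
\beta m/4\le a\le m/4\le\lceil m/2\rceil-1.
\]
Let $D=\max\{2z,y\}$. An arm with gap at most $D$ is neutral or has gap at most $2z$. If no arm has gap above $D$, then all survivors but one have gap at most $2z$, and the step is complete.

Otherwise $y<1$, so $N>bT/10\ge m_0$ and $t_m\ge N/(2m)$. Set a cut at $\mu_1-3D/4$. Call a live arm \emph{misplaced} if its gap is at most $z$ and its sample mean is not above the cut, or if its gap exceeds $D$ and its sample mean is above the cut. Each arm is misplaced with probability at most $e^{-t_my^2/8}$, independently. So at least $a/2$ arms are misplaced with probability at most
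\[
2^me^{-at_my^2/16}\le\exp\left(\frac{32T}\beta-\frac{\beta bT}{1280}\right)\le e^{-2T}.
\]
Suppose fewer are misplaced. Then more than $a/2$ arms with gap at most $z$ are above the cut. If they all survive, the step is complete. If one does not, every survivor is above the cut. Then fewer than $a/2$ survivors have gap above $D$, and at most one is neutral. The others number at least $\lceil m/2\rceil-1-a/2\ge a/2$ and have gap at most $2z$. This completes the induction.

When two arms remain we have $2^j\le m_0$, and so $X\le m_0x'\le x$. The total failure probability is at most
\[
320e^{-1.8T}+2m_0^2e^{-1.6T}+(1+\log_2m_0)e^{-2T}\le Ce^{-1.5T}.
\]
Integrating the tail over $x\ge\psi$ gives $\IE X\le C\psi$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
\emph{The profile bound for one phase.} We have
\[
\IE\Delta_J\le\IE\bigl[\Delta_J\ind\{\Delta_J\le\nu^{-1/2}\}\bigr]+2\,\IE X+\sum_xQ_x,
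\qquad Q_x=\IE\bigl[\Delta_J\ind\{x<\Delta_J\le2x,\ X<\Delta_J/2\}\bigr],
\]
where $x$ runs over the numbers $2^j\nu^{-1/2}<1$ with $j\ge0$. The first term is at most $e\psi$, by Lemma~\ref{lem:order}(c) and \eqref{eq:basic}. The second is at most $C\psi$, by Lemma~\ref{lem:late}.

Fix such an $x$. Its existence implies $\nu>1$, so $t_2\ge N/4$. Put $g=g(x)$, $k=g(2x)$ and $\rho=k/g$. An arm $l$ with $g<l\le k$ reaches the last round with probability at most $2/g$, by Lemma~\ref{lem:order}(b). There it beats an arm with gap below $\Delta_l/2$ with probability at most $e^{-t_2x^2/4}$. Hence
\[
Q_x\le2\rho\,\Db_k\,e^{-Nx^2/16}.
\]
If $\rho\le2$, then \eqref{eq:basic} gives $Q_x\le4\psi e^{-\nu x^2}$, and these terms sum to at most $C\psi$. The terms with $x\le2e^8\psi$ also sum to at most $C\psi$, since $Q_x\le2x$.

In the remaining case $\rho>2$ and $x>2e^8\psi$. Here $\Db_{2g}\ge x/2$ and $\Gamma_{2g}(\nu)\le2g\nu\Delta_k^2/k\le8\nu x^2/\rho$, so
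\[
x\le2\psi\,e^{8\nu x^2/\rho}.
\]
It follows that $\rho\le\nu x^2$ and $e^{-4\nu x^2}\le2\psi/x$. Therefore
\[
Q_x\le4x\,\nu x^2e^{-Nx^2/16}\le4xe^{-8\nu x^2}\le16\psi^2/x.
\]
These terms too sum to at most $C\psi$. So $\IE\Delta_J\le C\Psi(N/b)$.

\emph{The second bound for one phase.} Let $h=P/(1600K)$, and suppose $h^{-1/2}\le x\le1$. Then $P\ge K$, and round $j=0,1,\dots$ takes $t\ge\frac P{2K}(3/2)^{j/2}$ samples per arm. The least live gap grows by $v$ or more in a round only if the best live arm is underestimated by at least $v/2$, or at least half of the live arms are overestimated by at least $v/2$. By the inequalities of Hoeffding and Markov, this has probability at most $3e^{-tv^2/2}$. Taking $v=0.05\cdot0.95^jx$ in round $j$ gives
\[
\Pr(\Delta_J\ge x)\le3\sum_{j\ge0}e^{-1.1^jhx^2}\le32e^{-hx^2}.
\]
Let $\Phi=\max_i\Delta_ie^{-h\Delta_i^2/8}$. Gaps up to $h^{-1/2}$ are at most $e^{1/8}\Phi$. If an interval $(x,2x]$ with $x=2^jh^{-1/2}$ contains a gap, then $x\le\Phi e^{hx^2/2}$, and the interval contributes at most $64\Phi e^{-hx^2/2}$ to $\IE\Delta_J$. Summing gives $\IE\Delta_J\le C\Phi$.

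\emph{Counting samples.} At most $\ell(P)$ rounds have size $m\le P$. So phase $P$ takes at most $P+P\sum_{j\ge0}(2/3)^{j/2}\le7P$ samples, and its length is not random. If no phase is complete, then $n<7$ and $\IE r_n=\Db_K$. In that case \eqref{eq:main} follows from \eqref{eq:basic}, and \eqref{eq:flat} is immediate.

Otherwise let $P_0$ be the largest power of two not exceeding $\max\{1,n/14\}$. Phase $P_0$ is complete, and $n/28\le P_0\le n$. Since $P/\ell(P)$ does not decrease when $P$ doubles, the last completed phase has $P\ge n/28$ and $N\ge n/(28\ell(n))$. Both bounds follow.
\end{proof}

\subsection{Limits on Informed Sampling}

The same profile bounds the regret of every scheme from below.

\begin{thm}\label{thm:lower}
For Bernoulli arms with means in $[1/4,3/4]$ and every $n\ge1$,
\[
R_n^*(\mu)\ge\tfrac14e^{-9}\,\Psi(3024\,n).
\]
\end{thm}

The proof has three cases. The second extends the chain of exchanges in \cite{ABM} from one arm to $k$ arms and to finite budgets. The third uses arms whose law changes after a fixed number of pulls, an idea from \cite{SJR}.

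\begin{proof}
Precede the given scheme by a uniformly random relabeling. It then treats its $K$ \emph{positions} symmetrically, and its regret $R$ on every arrangement of the arms equals the original average. Unless stated otherwise, arm $i$ is in position $i$. Let $N_i$ count the pulls of position $i$, and let $J$ be the recommended position.

For Bernoulli laws with means $a,a'\in[1/4,3/4]$, both $\KL(a\|a')$ and $\chi^2(a\|a')$ are at most $6(a-a')^2$. The function $\theta(a)=\log\frac a{1-a}$ is $6$-Lipschitz on this interval. We use three standard facts about the laws $\mathbf P,\mathbf P'$ of the history in two environments; see \cite{GMS} for this style of argument. First, $\KL(\mathbf P\|\mathbf P')$ is the $\mathbf P$-expected sum of the divergences of the individual pulls, also when the history is cut at a stopping time. Second and third, for an event $\mathcal E$ and a $[0,1]$-valued function $F$ of the history,
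\begin{align}
\KL(\mathbf P\|\mathbf P')&\ge\mathbf P(\mathcal E)\log\frac1{\mathbf P'(\mathcal E)}-\log2,\label{eq:kl}\\
\sqrt{\KL(\mathbf P\|\mathbf P')}&\ge\left|\sqrt{\IE_{\mathbf P}F}-\sqrt{\IE_{\mathbf P'}F}\right|.\label{eq:hel}
\end{align}
Inequality \eqref{eq:kl} follows from data processing. Inequality \eqref{eq:hel} follows from the triangle inequality in $L^2$ and $\int(\sqrt{d\mathbf P}-\sqrt{d\mathbf P'})^2\le\KL(\mathbf P\|\mathbf P')$.

Fix $k$ with $\Delta_k>0$, and write $\Gamma_k(3024n)=3024kn/V$, where $V=L_k$ if $3024n\le L_k$ and $V=M_k$ otherwise. We must show that $R\ge\frac14e^{-9}\Db_ke^{-3024kn/V}$. Note that $R\ge\Db_k\Pr(J>k)$.

\medskip
\emph{Case 1: $V\le4k/\Delta_k^2$.}
Let $\mathbf Q$ be the law of the history when the means of positions $1,\dots,k$ are all set to $\mu_k$. Let $\mathbf P_\pi$ be its law when position $j\le k$ holds arm $\pi(j)$, for a permutation $\pi$ of $\{1,\dots,k\}$. Let $J'=J$ if $J\le k$, and let $J'$ be uniform on $\{1,\dots,k\}$ otherwise. Under $\mathbf P_\pi$ the recommended arm has gap at least $\Delta_{\pi(J')}$.

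For $j\le k$, let $\xi_j$ be the sum of the rewards of position $j$ minus $N_j\mu_k$, and put $h_j=\theta(\mu_k)-\theta(\mu_j)$. Then
\[
\log\frac{d\mathbf Q}{d\mathbf P_\pi}\le6n\Delta_k^2+\sum_{j\le k}h_{\pi(j)}\xi_j.
\]
Under $\mathbf Q$ each $\xi_j$ has mean zero and $\sum_j\IE\xi_j^2\le n/4$. Hence $\IE_{\mathbf Q}|\xi_{J'}|\le\sqrt n/2$.

Fix $l\le k$, and let $\bar h$ be the average of the $h_i$ with $i\ne l$. For a fixed history, average $\sum_jh_{\pi(j)}\xi_j$ over the permutations with $\pi(J')=l$, which form a fraction $1/k$ of all permutations. The result is $\bar h\sum_j\xi_j+(h_l-\bar h)\xi_{J'}$, whose $\mathbf Q$-mean is at most $3\Delta_k\sqrt n\le3n\Delta_k^2+1$. By a change of measure and Jensen's inequality,
\[
\frac1{k!}\sum_\pi\mathbf P_\pi\bigl(\pi(J')=l\bigr)\ge\frac1k\,e^{-9n\Delta_k^2-1}.
\]
Multiply by $\Delta_l$ and sum over $l$. This gives $R\ge\Db_ke^{-9n\Delta_k^2-1}\ge\Db_ke^{-36kn/V-1}$.

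\medskip
\emph{Case 2: $V>4k/\Delta_k^2$ and $3024n>L_k$.}
Here $V=M_k$. Let $l$ attain the maximum in $M_k$; then $l>4k$. For $k\le i\le l$, maximality gives $\Delta_i\ge\Delta_l\sqrt{i/l}$, and so
\begin{equation}\label{eq:dense}
0\le\mu_i-\mu_l\le\Delta_l(l-i)/l.
\end{equation}
Let $q\ge1$ be the largest integer with $2^{q+1}k\le l$. Put $B_0=\{1,\dots,k\}$. Counting down from index $l$, form consecutive blocks $B_1,\dots,B_q$ with $|B_s|=2^sk$. All their indices exceed $2k$, and $l-i\le2^{s+1}k$ for $i\in B_s$, $s\ge1$.

Let $\mathbf Q$ be the law of the history when the means of the positions in $B_0$ are set to $\mu_l$. Choose a uniformly random $k$-element subset $S_s$ of each $B_s$, so that $S_0=B_0$. Rearrange the true arms by putting the arms of $S_{s+1}$ in the positions $S_s$ for $s<q$, and the best $k$ arms in the positions $S_q$. Let $\mathbf P_S$ be the resulting law.

We compare the means under $\mathbf Q$ and $\mathbf P_S$. A position in $B_s$ is affected with probability $2^{-s}$. If $s<q$, its mean then changes by at most $2^{s+2}k\Delta_l/l$, by \eqref{eq:dense}. If $s=q$, it changes by at most $\Delta_l$. Since $2^{q+1}k\le l<2^{q+2}k$, the expected squared change is at most $4k\Delta_l^2/l=4k/M_k$ at every position. So the average over $S$ of $\KL(\mathbf Q\|\mathbf P_S)$ is at most $24kn/M_k$.

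The average of $\mathbf Q(J\notin S_q)$ is at least $1/2$, while $\mathbf P_S(J\notin S_q)=\Pr(J>k)$ for every $S$, by symmetry. Averaging \eqref{eq:kl} gives $\Pr(J>k)\ge\frac14e^{-48kn/M_k}$.

\medskip
\emph{Case 3: $V>4k/\Delta_k^2$ and $3024n\le L_k$.}
Here $V=L_k$, so $K>4k$. Since $L_k\le2k/\Delta_k^2+L_{2k}$, we have $L_{2k}\ge L_k/2$. Put
\[
d=\Delta_{2k},\qquad t=\lfloor d^{-2}\rfloor,\qquad h=\lfloor168kn/L_{2k}\rfloor+1,\qquad F_j=\min\{N_j,t\}/t.
\]
Then $1/2\le td^2\le1$ and $h\le k$.

Fix an ordering $\sigma_1,\dots,\sigma_{2k}$ of the arms $1,\dots,2k$, and put $\sigma_{2k+1}=2k$. Consider an environment in which certain positions are \emph{special}. The first $t$ pulls of a special position have mean $\mu_{2k}$. The $i$th special position to complete $t$ pulls has mean $\mu_{\sigma_i}$ from then on. All other positions keep their true means. Let $\mathbf Q_\sigma$ be the law of the history when positions $1,\dots,2k$ are special. For $l>2k$, let $\mathbf Q_{\sigma,l}$ be its law when position $l$ is special as well.

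We first show that few special positions are pulled often. Write $n_j=\IE_{\mathbf Q_\sigma}N_j$ and $\varphi=\IE_{\mathbf Q_\sigma}F_1$. By symmetry, $\varphi\le n_j/t\le2d^2n_j$ for all $j\le2k$. Now fix $l>2k$ and put $v=\Delta_l^2n_l$. Then
\[
\mathbf Q_\sigma(N_l\ge t)\le\IE_{\mathbf Q_\sigma}F_l\le2v.
\]
Cut the history at the $t$th pull of $l$, if there is one. Up to that time the two environments differ only in the rewards of $l$, so the divergence of the cut histories is at most $6v$. Both $F_l$ and $F_1\ind\{N_l<t\}$ are functions of the cut history. Under $\mathbf Q_{\sigma,l}$, positions $1$ and $l$ are exchangeable. Two uses of \eqref{eq:hel} give
\[
\sqrt{\IE_{\mathbf Q_\sigma}[F_1\ind\{N_l<t\}]}\le\sqrt{\IE_{\mathbf Q_{\sigma,l}}F_l}+\sqrt{6v}\le\sqrt{2v}+2\sqrt{6v}\le\sqrt{40v}.
\]
Hence $\varphi\le42\Delta_l^2n_l$. Summing the resulting lower bounds on the $n_j$ over all positions gives $\varphi\le42n/L_{2k}$. By Markov's inequality, for every $\sigma$,
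\begin{equation}\label{eq:few}
\mathbf Q_\sigma\Bigl(\sum_{j\le2k}F_j<h\Bigr)\ge\frac12.
\end{equation}

Next let $\pi$ be a uniform permutation of $\{1,\dots,2k\}$. Let $\mathbf P$ be the joint law of $\pi$ and the history when position $j\le2k$ holds arm $\pi(j)$. Define $\mathbf Q$ in the same way, except that the first $t$ pulls of each of these positions have mean $\mu_{2k}$. Call those pulls \emph{altered}.

List the positions $1,\dots,2k$ as follows. First come those that complete $t$ pulls, in order of completion. Then comes $J$, if it is one of these positions and is not yet listed. The rest follow in increasing order. Let $\sigma_i$ be the value of $\pi$ at the $i$th listed position. For each fixed history, $\pi\mapsto\sigma$ is a bijection, and the likelihood of the history under $\mathbf Q$ given $\pi$ equals its likelihood under $\mathbf Q_\sigma$. So under $\mathbf Q$ the ordering $\sigma$ is uniform, and given $\sigma$ the history has law $\mathbf Q_\sigma$.

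Let $\mathcal E$ be the event that $\sigma_1,\dots,\sigma_h$ all exceed $k$ and $\sum_{j\le2k}F_j<h$. On $\mathcal E$, either $J>2k$ or $J$ is among the first $h$ listed positions. So the recommended arm is not one of the best $k$, and $\Pr(J>k)\ge\mathbf P(\mathcal E)$. By \eqref{eq:few},
\[
\mathbf Q(\mathcal E)\ge\frac12\prod_{i=0}^{h-1}\frac{k-i}{2k-i}\ge\frac12\,4^{-h}.
\]
The last step holds because the factors decrease with $i$, and their product over $0\le i<k$ is $\binom{2k}k^{-1}\ge4^{-k}$.

The ratio $Y=d\mathbf Q/d\mathbf P$ is a product over the altered pulls. Given $\pi$ and the past, each factor has $\mathbf Q$-mean $1+\chi^2\le e^{6d^2}$. Dividing each factor by $e^{6d^2}$ therefore gives a supermartingale. On $\mathcal E$ there are fewer than $ht$ altered pulls, so $\IE_{\mathbf Q}[Y\ind_{\mathcal E}]\le e^{6h}$. By the Cauchy--Schwarz inequality, $\mathbf Q(\mathcal E)^2\le\IE_{\mathbf Q}[Y\ind_{\mathcal E}]\,\mathbf P(\mathcal E)$. Therefore
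\[
\Pr(J>k)\ge\tfrac14\,16^{-h}e^{-6h}\ge\tfrac14e^{-9h}\ge\tfrac14e^{-9}e^{-3024kn/L_k}.\qedhere
\]
\end{proof}

The two theorems combine into a statement that does not mention $\Psi$.

\begin{crl}\label{crl:opt}
There is an absolute constant $C$ such that, for every $K$, all Bernoulli arms with means in $[1/4,3/4]$, and every $n\ge1$, anytime halving satisfies
\[
\IE r_{n'}\le C\,R_n^*(\mu)\qquad\text{for all }n'\ge C\,n\log_2(2\min\{n,K\}).
\]
\end{crl}

\begin{proof}
Write $n'=\lambda n\ell(n)$ with $\lambda\ge1$. Then $\ell(n')\le(2+\log_2\lambda)\ell(n)$. So $cn'/\ell(n')\ge3024n$ once $\lambda$ exceeds an absolute constant. Apply \eqref{eq:main}, the monotonicity of $\Psi$, and Theorem~\ref{thm:lower}.
\end{proof}

No scheme has an overhead of smaller order in $K$. The argument is that of Carpentier and Locatelli \cite{CL}, restated for our benchmark.

\begin{thm}\label{thm:log}
Fix $K$ and numbers $a,A>0$, which may depend on $K$. Suppose that a scheme, which may know its budget but not $\mu$, satisfies $\IE r_{\lceil an\rceil}\le A\,R_n^*(\mu)$ for all $n$ and all Bernoulli arms with means in $[1/4,3/4]$. Then $a\ge(\log K)/3456$.
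\end{thm}

\begin{proof}
When the best arm is unique, UCB-E tuned with the value of $L_2$ errs with probability at most $2nK\exp(-(n-K)/(18L_2))$ \cite[Theorem~1]{ABM}. This quantity therefore bounds $R_n^*(\mu)$.

Put $\delta_i=i/(4K)$. In the base instance, arm $1$ has mean $1/2$ and arm $i\ge2$ has mean $1/2-\delta_i$. In instance $i$, the mean of arm $i$ is raised to $1/2+\delta_i$. That instance has
\[
L_2\le(4K)^2\Bigl(\frac2{i^2}+\sum_{j\ge2}\frac1{(i+j)^2}\Bigr)\le\frac{2i}{\delta_i^2}.
\]
On the base instance the regret of the scheme tends to zero, so for large $n$ it recommends arm $1$ with probability at least $1/2$. Since $\sum_{i=2}^K1/i\ge\frac12\log K$, some arm $i\ge2$ is pulled at most $2\lceil an\rceil/(i\log K)$ times in expectation. By \eqref{eq:kl} and the hypothesis, the regret on instance $i$ satisfies
\[
\frac{\delta_i}4\exp\left(-\frac{96\lceil an\rceil\delta_i^2}{i\log K}\right)\le\IE r_{\lceil an\rceil}\le2AnK\exp\left(-\frac{(n-K)\delta_i^2}{36\,i}\right).
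\]
Let $n\to\infty$ along a sequence on which $i$ is constant. This gives $96a/\log K\ge1/36$.
\end{proof}

\subsection{Sampling in Trees}

Theorem~\ref{thm:upper} applies at the root of a search tree whenever the rollouts follow a fixed policy below the root and return values in $[0,1]$. The means are then the values of the root moves under that policy.

It also applies to trees in which every internal node maximizes and the sampler chooses the whole path. Treat the leaves as arms, and play the root move that leads to the recommended leaf. The value of that move is at least the mean of the leaf, so both bounds hold with the gaps of the leaves. When UCT is run below the root, as in \cite{TS}, the returns are not identically distributed, and our theorems do not apply.

\section{Evaluation on Examples}\label{sec:examples}

We compute the profile on three families. No simulations are reported.

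\subsection{One close rival}

Let $\Delta_2=\delta\le(2K)^{-1/2}$, and let all later gaps be $1/2$. Then $\Psi(n)\le e^{-n\delta^2/2}$. The exponent in \eqref{eq:main} is larger than that in \eqref{eq:ts} by a factor of order $K/\log K$. On this family the theorem recovers the known advantage of elimination schemes \cite{ABM,KKS}.

\subsection{A few bad arms}

Let $j\le K/2$ arms have gap $\delta$, and let the others be optimal. Then $L_k=M_k=K/\delta^2$ for $k>K-j$, and
\[
\frac{j\delta}K\,e^{-n\delta^2}\le\Psi(n)\le\frac{j\delta}K\,e^{-n\delta^2/2}.
\]
When $n\delta^2$ is small, \eqref{eq:ts} is of order $j\delta$, and the integrated tail bound of \cite{ZSSJ} is of order $\delta$. Theorem~\ref{thm:upper} gives the correct order, $j\delta/K$.

\subsection{Many scales of gaps}

Let $\Delta_k=\frac12\sqrt{(k-1)/K}$ and $\mu_1=3/4$. Then $L_k$ is of order $K\log(2K/k)$, while $M_k$ is of order $K$. For $2\le n\le K$ the first branch of $\Gamma_k$ applies, and $\Gamma_k(n)$ is of order one when $k/K$ is of order $(\log n)/n$. So $\Psi(n)$ is of order $\sqrt{(\log n)/n}$. By Theorem~\ref{thm:lower}, even an informed scheme has at least this order of regret for $2\le n\le K/3024$. A formula built on $M_k$ alone would give only $n^{-1/2}$.

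\section{Conclusion and Future Work}

The profile $\Psi$ replaces the large-sample bound \eqref{eq:ts} with one that holds for every $n$ and has a counterpart from below. On Bernoulli arms with means in $[1/4,3/4]$, anytime halving matches the simple regret of every other scheme within a constant factor, on each instance and at each budget, with $O(\log K)$ times as many samples. No scheme does so with an overhead of smaller order.

Several questions remain. Our constants are very large, and we do not improve the numerical constant in the exponent of \eqref{eq:ts}. The profile depends only on the gaps, so it does not capture the gain available when variances are small. The two bounds locate $R_n^*(\mu)$ only up to a logarithmic factor in $n$, and Theorem~\ref{thm:log} does not rule out a finer formula for that quantity. Finally, it would be useful to extend the coupling to the drifting returns that adaptive rollouts produce.

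\end{document}
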